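# Local regulation of the spectral radius for every strongly connected network and every bounded input

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral radius of a recurrent weight matrix is a global quantity, whereas homeostatic plasticity acts within single neurons. Flow control, a local rule proposed to bridge this gap, relies on random weights and weakly correlated activity. We prove that local regulation is possible without either assumption.

We consider discrete-time networks of neurons with bounded activity and bounded external input. Each neuron observes its own activity and its total recurrent input, and it adapts a bias and a synaptic gain. Neurons have private noise and a common clock. Bias homeostasis makes small, slow modulations of the activity set points propagate linearly through the weight matrix, whatever the fast dynamics. We build two mechanisms on this fact.

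*Echo control* uses constant rates, chosen from the network size, a tolerance, and a bound on weights, inputs and initial biases. It applies to every real matrix whose spectral radius at maximal gain is at least the target. It keeps the spectral radius within the tolerance for all but a prescribed fraction of the time, even under sufficiently slow drift of the weights. *Burst control* uses decreasing rates and needs no information about the weights, the size or the input. For every fixed strongly connected network, its gains converge almost surely, and the limiting spectral radius equals the target exactly.

Private noise cannot be omitted: every deterministic local rule that treats all neurons alike fails on some network under shared input. The time scales required by our proofs are long.

**Keywords:** recurrent networks, homeostasis, synaptic scaling, echo-state networks, spectral radius, non-normal matrices

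## 1 Introduction

The spectral radius of the recurrent weights is the standard control parameter of an echo-state network (Jaeger, 2001). An engineer sets it by computing eigenvalues. Cortical circuits also appear to regulate their distance from criticality (Ma et al., 2019), but mechanisms such as synaptic scaling act neuron by neuron (Turrigiano et al., 1998). This raises the question of whether single neurons can control the spectral radius at all.

Schubert and Gros (2021) asked for a local rule that does so during ongoing input, independently of the topology and of the weight distribution. They proposed flow control, in which a neuron compares its squared recurrent input with its squared activity. Their derivation uses the circular law to express the spectral radius through the sum of the squared weights, and it assumes that different neurons are nearly uncorrelated (see also Gros, 2021). Both assumptions matter. For a structured or learned matrix, the squared weights do not determine the spectral radius. Under shared input, their simulations miss the target even for random matrices. They also left open the extension to positive firing rates, Dale's law and spiking neurons.

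Other work on self-tuning addresses different settings. Moreau and Sontag (2003) proved that feedback can steer a low-dimensional system to a bifurcation. Local rules lead to criticality in models of random threshold networks (Bornholdt and Rohlf, 2000), of excitatory networks with depressing synapses (Levina et al., 2007) and of deep feed-forward networks (Vock and Meisel, 2026). Further mechanisms use pairwise correlations (Magnasco et al., 2009) or a unit that pools the activity of the whole network (McClain et al., 2026). Distributed adaptive gains can stabilize systems with a form of diagonal dominance (Sun et al., 2021). Distributed eigenvalue algorithms assume that nodes exchange numerical messages (Kempe and McSherry, 2008; Oreshkin et al., 2010). We know of no earlier local rule with a guarantee for arbitrary signed weights in a nonlinear network under arbitrary bounded input.

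Here we give two such rules. We keep the network and the bias homeostasis of Schubert and Gros, and add a common clock and private noise. Each neuron modulates its activity set point by an arbitrarily small amount and measures the matching component of its recurrent input. Echo control turns this measurement into a homeostatic feedback with constant rates. It regulates the spectral radius to a given tolerance for most of the time, provided that the radius at maximal gain is at least the target. Burst control follows a fixed schedule and converges exactly on every strongly connected network.

Section 2.1 defines both mechanisms, and Section 2.2 shows that the measurement is linear. The main theorems are stated in Sections 2.3 and 2.4. Section 2.5 presents the inequality behind echo control and applies it to an averaged form of flow control in linear networks. Section 2.6 shows why noise is needed. The longer proofs are in Section 5.

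## 2 Results

### 2.1 Model

The network consists of $N$ neurons with

$$
x_{{\rm r},i}(t)=a_i(t)\sum_{j=1}^N W_{ij}\,y_j(t-1),\qquad y_i(t)=\phi_i\big(x_{{\rm r},i}(t)+I_i(t)-b_i(t)\big), \tag{1}
$$

$$
b_i(t+1)=b_i(t)+\epsilon_{\rm b}\,[\,y_i(t)-\mu_i(t)\,]. \tag{2}
$$

Here $W$ is a real matrix, $a_i>0$ is a synaptic gain, $\epsilon_{\rm b}>0$ is the bias adaptation rate and $\mu_i(t)$ is the activity set point. We write $A={\rm diag}(a_i)$ and denote the spectral radius by $\rho$. The aim is to bring $R_{\rm a}=\rho(AW)$ to a target $R_{\rm t}>0$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{\rm F}$ the Frobenius norm.

We make three assumptions.

- *Neurons.* Activities, including the initial ones, lie in $[-1,1]$. There are numbers $\mu_{\rm t}$, $\omega>0$ and $x_0>0$ such that $\phi_i(x)\ge\mu_{\rm t}+\omega$ for $x\ge x_0$, and $\phi_i(x)\le\mu_{\rm t}-\omega$ for $x\le-x_0$. The $\phi_i$ are otherwise arbitrary measurable functions. This covers tanh units, positive sigmoids and binary threshold units.
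- *Input.* There is a constant $L$ with $|I_i(t)|\le L$ and $|b_i(0)|\le L$. The input may be shared between neurons, nonstationary, or dependent on the past of the network.
- *Clock and noise.* Time is divided into epochs $k=0,1,\dots$, common to all neurons. At the start of epoch $k$, neuron $i$ draws $\xi_i(k)$ uniformly from $[-1,1]$. These draws are independent of each other and of everything that has happened before.

The numbers $R_{\rm t},\mu_{\rm t},\omega,x_0,\epsilon_{\rm b}$ are fixed throughout, and all constants may depend on them. In particular, $\omega$ may be as small as desired.

An epoch has $2T$ time steps, during which the gains are constant. Let $s(t)=1$ in its first half and $s(t)=-1$ in its second half. Neuron $i$ holds a *probe* $m_i(k)$ with $|m_i(k)|\le\Gamma+1$, where $\Gamma$ is a parameter. It uses the set point

$$
\mu_i(t)=\mu_{\rm t}+\gamma\,s(t)\,m_i(k),\qquad \gamma=\frac{\omega}{\Gamma+1}. \tag{3}
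$$

The set point thus stays within $\omega$ of $\mu_{\rm t}$ and averages to $\mu_{\rm t}$ over each epoch. Meanwhile the neuron accumulates its *echo*

$$
h_i(k)=\frac{1}{2T\gamma R_{\rm t}}\sum_{t\in\text{epoch }k}s(t)\,x_{{\rm r},i}(t). \tag{4}
$$

As in flow control, this requires the recurrent input to be separable from the external one. No neuron reads an individual weight or a population average.

#### 2.1.1 Echo control

Gains lie in $(0,1]$, so that $W$ is the weight matrix at maximal gain. The parameters are two thresholds $\vartheta<\Gamma$, three numbers $\epsilon,\eta,\beta\in(0,1)$, and $T$. Starting from $m_i(0)=\xi_i(0)$, each neuron applies the following update after epoch $k$.

| State | Condition | $a_i(k+1)$ | $m_i(k+1)$ |
|---|---|---|---|
| quiet | $\lvert h_i(k)\rvert\le\vartheta$ | $\min\{1,\ e^{\epsilon(1-\eta)}a_i(k)\}$ | $h_i(k)+\xi_i(k+1)$ |
| loud | $\vartheta<\lvert h_i(k)\rvert\le\Gamma$ | $e^{-\epsilon\eta}a_i(k)$ | $h_i(k)+\xi_i(k+1)$ |
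| overloaded | $\lvert h_i(k)\rvert>\Gamma$ | $\beta a_i(k)$ | $\xi_i(k+1)$ |

A neuron therefore passes on its echo with added noise. It scales its synapses up when the echo is weak, and slowly down when it is strong. The last row permits recovery from states in which the spectral radius is too large.

#### 2.1.2 Burst control

Here the gains have no ceiling, and epochs are grouped into rounds. A round is specified by a step size $\delta\in(0,1]$ and an integer $K\ge2/\delta$. It uses

$$
\vartheta=2K^2,\qquad \Gamma=6K^3,\qquad T=c_0K^8, \tag{5}
$$

where $c_0$ is a sufficiently large integer depending only on the fixed numbers above. No neuron is bursting at the start of a round. A neuron starts to *burst* at the end of any epoch with $|h_i|>\vartheta$, and it continues until the round is over. A bursting neuron uses the probe $m_i=\Gamma\xi_i$. The round has three parts.

1. *Listening*, for $2K^3$ epochs. A neuron that is not bursting uses $m_i(k)=h_i(k-1)+\xi_i(k)$. In the first epoch, $h_i(k-1)$ is replaced by zero.
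2. *Spreading*, for $K^2$ epochs. A neuron that is not bursting uses $m_i=0$.
3. *Scaling.* A neuron multiplies its gain by $e^{-\delta}$ if it is bursting, and by $e^{\delta}$ otherwise.

### 2.2 Bias homeostasis provides a linear channel

Let $M(k)=A(k)W/R_{\rm t}$. The target is reached when $\rho(M)=1$.

**Lemma 1.** *Suppose that $\sum_j|a_iW_{ij}|\le\Lambda$ for all $i$ up to the end of epoch $k$. Put $B=\Lambda+L+x_0+2\epsilon_{\rm b}$. Then*

$$
\mathbf h(k)=M(k)\,\mathbf m(k)+\mathbf d(k),\qquad |d_i(k)|\le\frac{2\Lambda\,(1+B/\epsilon_{\rm b})}{\gamma R_{\rm t}T}. \tag{6}
$$

This bound holds on every trajectory. It needs no stationarity, no decorrelation and no stability of the fast dynamics.

Neurons that pass on their echoes therefore implement, up to a small error, the linear system

$$
\mathbf m(k+1)=M\mathbf m(k)+\boldsymbol\xi(k+1).
$$

This slow system loses stability exactly at $R_{\rm a}=R_{\rm t}$. Any target value of the spectral radius is thereby turned into a critical point.

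### 2.3 Spectral radius regulation by echo control

**Theorem 1.** *For every $N$, $L$ and $\delta\in(0,1)$, there are parameters of echo control with the following property. Let $W$ be any real $N\times N$ matrix with*

$$
\|W\|_{\rm F}\le L,\qquad \rho(W)\ge R_{\rm t}. \tag{7}
$$

*Let the input and the initial biases be bounded by $L$, and let the initial gains in $(0,1]$ be arbitrary. Then, almost surely,*

$$
(1-\delta)R_{\rm t}<R_{\rm a}(t)<R_{\rm t} \tag{8}
$$

*holds outside a set of times of upper density at most $\delta$.*

*The same is true if $W$ changes between consecutive epochs by at most $\epsilon^2$ in Frobenius norm, in any way depending on the past, as long as (7) continues to hold.*

The matrix may be sparse, symmetric, reducible or non-diagonalizable, and it may obey Dale's law. The last statement allows a sufficiently slow learning process to act on the weights at the same time.

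### 2.4 Exact regulation by burst control

A network is *strongly connected* if $N\ge2$ and the nonzero entries of $W$ provide a directed path between any two neurons.

The *universal schedule* is defined as follows. At time zero, each neuron multiplies its gain by an independent uniform number from $[1,2]$. Round $j=1,2,\dots$ then uses $\delta=1/j$ and $K=2j^2$. This schedule does not depend on $N$, $W$ or $L$.

**Theorem 2.** *Consider any fixed strongly connected $W$, any bounded input, and any initial state with positive gains.*

*(a) Under burst control with the universal schedule, almost surely all gains converge to positive limits, and*

$$
|R_{\rm a}(t)-R_{\rm t}|=O(t^{-1/23}).
$$

*The implied constant is random and depends on the network, the input bound and the initial state.*

*(b) Suppose instead that all rounds use the same $\delta$ and $K$, and that $R_{\rm a}(0)>0$. Put $U=A(0)W/R_{\rm a}(0)$ and $\Delta=\max\{2\delta,\,|\log(R_{\rm a}(0)/R_{\rm t})|\}$. Choose $w>0$ such that the entries with $|U_{ij}|\ge w$ already connect the network strongly. Assume that*

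$$
K\ge\max\Big\{N,\ L,\ \frac2\delta,\ e^{\Delta}\|U\|,\ \frac{e^{\Delta}}{w},\ \sum_{n\ge0}e^{-\delta n}\|U^n\|\Big\}. \tag{9}
$$

*Then, for any $J$, the following holds with probability at least $1-JK2^{-K}$. Each of the first $J$ rounds scales all gains by the same factor, and $|\log(R_{\rm a}/R_{\rm t})|\le2\delta$ after every round $j$ with $\Delta/\delta\le j\le J$. A round takes $O(K^{11})$ time steps.*

If $U$ has an eigenvector matrix with condition number $\kappa_U$, the sum in (9) is at most $2\kappa_U/\delta$. Part (b) then gives regulation in a time polynomial in $N$, $L$, $1/\delta$, $1/w$, $e^\Delta$ and $\kappa_U$. It also preserves the ratios of all effective weights. We have not tried to optimize the exponents.

### 2.5 Total variance and flow control

The main obstacle in Theorem 1 is the lack of monotonicity. With signed weights, lowering one gain can raise the spectral radius, and a neuron cannot tell the sign of its own influence. The spectral radius also fails to be Lipschitz near defective eigenvalues.

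We therefore work with

$$
X_i(M)=\sum_{n\ge1}\|\mathbf e_i^\top M^n\|^2,\qquad V(M)=\sum_{n\ge0}\|M^n\|_{\rm F}^2=N+\sum_iX_i(M). \tag{10}
$$

For a linear network driven by unit white noise, $X_i$ is the variance of the recurrent input of neuron $i$, and $V$ is the total variance of the activity. The latter is finite exactly when $\rho(M)<1$. Let $\partial_iV$ be the derivative of $V$ at $\theta=0$ when row $i$ of $M$ is multiplied by $e^\theta$.

**Lemma 2.** *Let $\mathcal M$ be a bounded set of real $N\times N$ matrices, and let $c,\eta>0$. There is a number $v_1$ such that*

$$
\sum_i p_i\,|\partial_iV(M)|-\eta\sum_i\partial_iV(M)\le-1 \tag{11}
$$

*whenever $M\in\mathcal M$, $v_1\le V(M)<\infty$, $p_i\ge0$ and $p_i\sqrt{X_i(M)}\le c$ for all $i$.*

Close to instability, a common decay of all gains therefore dominates any individual increases whose rates fall off like $1/\sqrt{X_i}$. This holds however slow the common decay is.

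The lemma also gives a property of flow control that needs no random matrix theory. Consider linear neurons, $\mathbf y(t)=AW\mathbf y(t-1)+\mathbf I(t)$. Let the input be centered and uncorrelated in time, with a positive definite covariance matrix $\Sigma$. We divide the flow control rate by the neuron's own mean squared activity and study the averaged equation

$$
\frac{d\log a_i}{d\tau}=\frac{R_{\rm t}^2\langle y_i^2\rangle-\langle x_{{\rm r},i}^2\rangle}{\langle y_i^2\rangle}. \tag{12}
$$

The brackets denote stationary averages at fixed gains. At the ceiling $a_i=1$, a positive right-hand side is replaced by zero.

**Theorem 3.** *Let $\rho(W)\ge1$ and $R_{\rm t}<1$. Start (12) from gains in $(0,1]$ with $R_{\rm a}<1$. Then $\sup_\tau R_{\rm a}(\tau)<1$. For each $\delta\in(0,1)$, the times with $R_{\rm a}\le1-\delta$ have upper density at most $C(1-R_{\rm t}^2)$, where $C$ depends only on $W$, $\Sigma$ and $\delta$.*

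This form of flow control need not give $R_{\rm a}=R_{\rm t}$. As $R_{\rm t}\to1$, however, it holds every such linear network just below criticality for most of the time.

### 2.6 Shared input and the need for noise

Call a rule *deterministic and local* if every neuron computes its gain and bias by the same function of the time, its own history, and the unordered collection of its afferent weights paired with their presynaptic activity histories. The local versions of flow control and variance control in Schubert and Gros (2021) are of this type.

**Proposition 4.** *For every $q>1$, there are two strongly connected networks of three neurons with the following property. Suppose that all neurons have the same transfer function, initial state and input. Then, under any deterministic local rule, the values of $R_{\rm a}$ in the two networks differ by the factor $q$ at all times.*

*Proof.* We use a symmetry argument of the kind introduced by Angluin (1980). With $c=q/2$, take

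$$
W=\begin{pmatrix}c&-c&1\\c&-c&1\\c&-c&1\end{pmatrix},\qquad W'=\begin{pmatrix}c&-c&1\\-c&c&1\\c&-c&1\end{pmatrix}.
$$

All six rows contain the same weights and sum to one. By induction on time, all six neurons have the same activity, bias and gain. The spectra of $W$ and $W'$ are $\{1,0,0\}$ and $\{q,1,0\}$. ∎

## 3 Discussion

The two adaptive variables have separate roles. The bias makes the slow response of a neuron independent of its transfer function and of its input. The gain can then be regulated in a linear system whose only source of excitation, up to the error in (6), is private noise. This is why input correlations do not enter Theorems 1 and 2.

Several ingredients are classical. A bounded integrator forces its average error to vanish, which is the principle of integral feedback (Yi et al., 2000) and of sigma-delta modulation (Daubechies and DeVore, 2003). Equation (4) is a lock-in measurement. The total variance and its gradient are standard tools for optimizing stability (Vanbiervliet et al., 2009), also in neural circuits (Hennequin et al., 2014). That gradient is not available locally, and Lemma 2 shows that neurons can do without it. Burst control combines power iteration with flooding, so it is closer to a distributed algorithm than echo control is.

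The results have limits. The proofs use a common clock, linear summation of the recurrent input, and a bias integrator without leak. The parameters in Theorem 1 come partly from compactness arguments, and we give no useful bound on its time scale. That theorem also permits excursions from the target during a small fraction of the time. Theorem 2(a) gives exact convergence, but only for fixed weights and with rates that decrease to zero. We have not simulated either rule, and we do not claim that neurons implement them.

Finally, the regulated quantity is the spectral radius of the weights. Under strong input it does not determine the largest Lyapunov exponent of the driven network. We make no claim about that exponent or about task performance.

## 4 Conclusion

With a common clock and private noise, neurons can regulate the spectral radius of any strongly connected network while it processes arbitrary bounded input. They need only their own activity and their total recurrent input. It remains open whether the clock can be removed, and whether comparable guarantees hold on time scales short enough for biological synaptic scaling.

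## 5 Materials and methods

### 5.1 Proof of Lemma 1

If $b_i(t)\ge\Lambda+L+x_0$, the argument of $\phi_i$ is at most $-x_0$. Then $y_i(t)\le\mu_{\rm t}-\omega\le\mu_i(t)$, and the bias does not increase. In the same way, it does not decrease when $b_i(t)\le-(\Lambda+L+x_0)$. Each step has size at most $2\epsilon_{\rm b}$, so $|b_i|\le B$ throughout.

Summing (2) over a half-epoch gives $|\sum_t(y_j(t)-\mu_j(t))|\le2B/\epsilon_{\rm b}$. Replacing $y_j(t)$ by $y_j(t-1)$ changes this sum by at most $2$. Subtracting the two half-epochs cancels $\mu_{\rm t}$ and yields

$$
\Big|\sum_{t\in\text{epoch }k}s(t)\,y_j(t-1)-2T\gamma\,m_j(k)\Big|\le4(1+B/\epsilon_{\rm b}).
$$

Multiply the expression inside the modulus by $a_iW_{ij}/(2T\gamma R_{\rm t})$ and sum over $j$. This gives (6). ∎

### 5.2 The total variance

#### 5.2.1 Basic properties

For $\rho(M)<1$, put

$$
Q=\sum_{n\ge0}(M^n)^\top M^n,\qquad X=\sum_{n\ge1}M^n(M^n)^\top.
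$$

Then ${\rm tr}\,Q=V$ and $X_{ii}=X_i$. If $V\le v$, we have $\mathbb 1\preceq Q\preceq v\mathbb 1$ and $M^\top QM=Q-\mathbb 1\preceq(1-1/v)Q$. Hence

$$
\|M^n\|^2\le v(1-1/v)^n,\qquad \sum_{n\ge0}\|M^n\|\le2v^{3/2}. \tag{13}
$$

The function $V$ is smooth on the open set $\{\rho<1\}$ and infinite elsewhere. As an increasing limit of polynomials, it is lower semicontinuous. It is therefore continuous as a map into $[0,\infty]$. For a closed ball $\mathcal M$, the set $\mathcal K_v=\{M\in\mathcal M:V(M)\le v\}$ is thus compact. The first two derivatives of $V$ are bounded on a neighborhood of $\mathcal K_v$.

#### 5.2.2 Proof of Lemma 2

Let $P_i=\mathbf e_i\mathbf e_i^\top$. Differentiating $X=M(\mathbb 1+X)M^\top$ gives

$$
\partial_iX=M(\partial_iX)M^\top+P_iX+XP_i.
$$

Iterating this identity and taking the trace yields $\partial_iV=2(QX)_{ii}$. Consequently,

$$
\sum_i\partial_iV=2D,\qquad D:={\rm tr}(QX)=\sum_{n\ge1}n\,\|M^n\|_{\rm F}^2.
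$$

Since $\|Q^{1/2}X^{1/2}\|_{\rm F}^2=D$, we also have

$$
|(QX)_{ii}|=\big|(Q^{1/2}\mathbf e_i)^\top\,Q^{1/2}X^{1/2}\,(X^{1/2}\mathbf e_i)\big|\le\sqrt{Q_{ii}\,D\,X_i}.
$$

By the Cauchy–Schwarz inequality, $\sum_i\sqrt{Q_{ii}}\le\sqrt{NV}$. The left side of (11) is therefore at most

$$
2c\sqrt{NVD}-2\eta D. \tag{14}
$$

For every $n_0$, we have $D\ge n_0\big(V-\sum_{n<n_0}\|M^n\|_{\rm F}^2\big)$, and the finite sum is bounded on $\mathcal M$. Thus $D/V\to\infty$ as $V\to\infty$, uniformly on $\mathcal M$. For large $V$, it follows that $D\ge4c^2NV/\eta^2$ and $D\ge1/\eta$. Then (14) is at most $-\eta D\le-1$. ∎

#### 5.2.3 Proof of Theorem 3

In this proof, $M=AW$, $\eta=1-R_{\rm t}^2$ and $\mathcal M=\{M:\|M\|_{\rm F}\le\|W\|_{\rm F}\}$. Let $\sigma_-$ and $\sigma_+$ be the smallest and largest eigenvalues of $\Sigma$, and put $\chi=\sigma_+/\sigma_-$. The stationary moments satisfy

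$$
\langle y_i^2\rangle=\Sigma_{ii}+\langle x_{{\rm r},i}^2\rangle,\qquad \sigma_-X_i\le\langle x_{{\rm r},i}^2\rangle\le\sigma_+X_i.
$$

Equation (12) therefore reads $d\log a_i/d\tau=u_i-\eta$, where $0\le u_i\le\Sigma_{ii}/\langle y_i^2\rangle$. The upper bound is attained whenever $a_i<1$.

We have $u_i^2\le u_i$ and $u_iX_i\le\chi$. Lemma 2 with $c=\sqrt\chi$ shows that $V$ decreases whenever $V\ge v_1$. The matrix thus stays in a compact set $\mathcal K_v$, which proves the first claim.

Let $v_0$ be the maximum of $V$ on $\mathcal M\cap\{\rho\le1-\delta\}$. When $R_{\rm a}\le1-\delta$, some gain is below one, because $\rho(W)\ge1$. That neuron has $u_i\ge1/(\chi v_0)$. Hence

$$
\frac{d}{d\tau}\sum_i\log a_i\ge\frac{\mathbf 1\{R_{\rm a}\le1-\delta\}}{\chi v_0}-N\eta.
$$

Since $\sum_i\log a_i\le0$, integration gives the second claim with $C=N\chi v_0$. ∎

### 5.3 A small-ball estimate

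Ball (1986) proved that every hyperplane section of a cube of side one has volume at most $\sqrt2$, in every dimension. Let the $\xi_j$ be independent and uniform on $[-1,1]$, and let $\mathbf c\ne0$ be a real vector. It follows that $\sum_jc_j\xi_j$ has density at most $1/(\sqrt2\|\mathbf c\|)$. For every real $x$ and $r>0$, we obtain

$$
\mathbb P\Big(\Big|x+\sum_jc_j\xi_j\Big|\le r\Big)\le\frac{\sqrt2\,r}{\|\mathbf c\|}. \tag{15}
$$

### 5.4 Proof of Theorem 1

We divide time into long blocks. In a typical block, overloads stop after an initial period, and Lemma 2 then keeps $V$ bounded. A count of gain changes shows that the spectral radius is rarely much too small. We treat drifting weights from the start.

#### 5.4.1 Choice of parameters

Let $\mathcal M=\{M:\|M\|_{\rm F}\le L/R_{\rm t}\}$. By (7), we may assume that $L\ge R_{\rm t}$. Set

$$
\eta=\frac{\delta}{8N},\qquad v_0=\max_{\mathcal M\cap\{\rho\le1-\delta\}}V,\qquad \vartheta=2\sqrt N\,v_0^{3/2}+1.
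$$

Take $v_1\ge v_0$ from Lemma 2 with $c=\sqrt2(\vartheta+1)+1$. Then define, in this order,

$$
\Gamma=2\sqrt N\,(v_1+2)^{3/2}+1,\qquad v_2=N+8N(\Gamma+1)^2+1,\qquad a_*=\frac{R_{\rm t}}{L\sqrt N(\Gamma+1)},
$$

$$
H_0=(N+1)(v_2+1),\qquad \beta=a_*e^{-H_0},\qquad a_-=\beta a_*,\qquad H=\frac4\delta\Big(H_0+2N\log\frac1{a_-}+1\Big).
$$

Note that $v_2>v_1$.

Let $X_i^{(\ell)}$ be the sum defining $X_i$, truncated at $n=\ell$. Choose $\ell\ge1$ so that

$$
\|M^{\ell+1}\|\sqrt N(\Gamma+1)\le\tfrac12\quad\text{and}\quad X_i\le X_i^{(\ell)}+1\qquad\text{on }\mathcal K_{v_2+2}, \tag{16}
$$

$$
\max_iX_i^{(\ell)}\ge8(\Gamma+1)^2\qquad\text{on }\mathcal M\cap\{V\ge v_2\}. \tag{17}
$$

Condition (16) holds for large $\ell$ by (13). Condition (17), which includes $V=\infty$, follows from Dini's theorem. Indeed, $\min\{N+\sum_iX_i^{(\ell)},v_2\}$ increases to the continuous function $\min\{V,v_2\}$ on the compact set $\mathcal M$.

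Next we take $\epsilon$ sufficiently small. The constants in $O(\cdot)$ below depend only on the quantities already chosen. Finally, Lemma 1 with $\Lambda=\sqrt NL$ lets us choose $T$ so that $\|\mathbf d(k)\|\le\epsilon$ in every epoch.

A neuron with $a_i\le a_*$ has $|h_i|\le1+\epsilon\le\vartheta$, so it is quiet. A gain can thus decrease only when it exceeds $a_*$, and it is then multiplied by at least $\beta$. After a deterministic transient, all gains therefore stay in $[a_-,1]$. We consider only epochs after this transient.

#### 5.4.2 Frozen dynamics

Call an epoch *calm* if no neuron is overloaded. Write $V_k=V(M(k))$. Let $\mathcal F_k$ be the history up to the start of epoch $k$, including $M(k)$, $\boldsymbol\xi(k)$ and $\mathbf m(k)$. Define

$$
\mathbf z(k)=M(k)^{\ell+1}\mathbf m(k)+\sum_{n=1}^{\ell}M(k)^n\,\boldsymbol\xi(k+\ell+1-n).
$$

A calm epoch changes $M$ by $O(\epsilon)$ and gives $\mathbf m(k+1)=\mathbf h(k)+\boldsymbol\xi(k+1)$. Suppose that epochs $k,\dots,k+\ell-1$ are calm. Iterating (6) then gives

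$$
\|\mathbf h(k+\ell)-\mathbf z(k)\|=O(\epsilon)\le\tfrac12. \tag{18}
$$

Under the same supposition, (13), (16) and (18) have two consequences.

- **(F1)** If $V_k\le v_0$, all neurons are quiet in epoch $k+\ell$.
- **(F2)** If $V_k\le v_1+2$, epoch $k+\ell$ is calm.

Whether or not the epochs are calm, (15) gives

$$
\mathbb P\big(|z_i(k)|\le r\mid\mathcal F_k\big)\,\sqrt{X_i^{(\ell)}(M(k))}\le\sqrt2\,r. \tag{19}
$$

#### 5.4.3 Regular blocks

A block consists of $n_{\rm b}=\lceil H/\epsilon\rceil$ consecutive epochs. Put $n_{\rm r}=\lceil\epsilon^{-1/2}\rceil$ and

$$
q_i(k)=\mathbf 1\{|z_i(k)|\le\vartheta+1\},\qquad p_i(k)=\mathbb E[q_i(k)\mid\mathcal F_k].
$$

Let $g_i(k)=|\partial_iV(M(k))|$ if $V_k\le v_2+2$, and let $g_i(k)=0$ otherwise. Set $\zeta_k=\sum_ig_i(k)\,(q_i(k)-p_i(k))$. A block is *regular* if it has the following two properties.

- **(R1)** On every interval of epochs in the block, $\epsilon\,|\sum_k\zeta_k|\le1/2$.
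- **(R2)** Every run of $n_{\rm r}$ consecutive calm epochs in the block contains an epoch with $V_k<v_2$.

We show that, given the history at its start, a block is regular with probability at least $1-\delta/2$.

The variables $\zeta_k$ are uniformly bounded and $\mathcal F_{k+\ell}$-measurable, and $\mathbb E[\zeta_k\mid\mathcal F_k]=0$. They form a martingale difference sequence along each residue class modulo $\ell$. By Doob's inequality, (R1) fails with probability $O(\epsilon^2n_{\rm b})=O(\epsilon)$.

Suppose that a run violates (R2). By (18), the event

$$
\{V_k\ge v_2\ \text{ and }\ \max_i|z_i(k)|\le\Gamma+1\}
$$

then occurs whenever $k$ and $k+\ell$ both lie in the run. This event is $\mathcal F_{k+\ell}$-measurable. By (17) and (19), its probability given $\mathcal F_k$ is at most $1/2$. Using epochs spaced by $\ell$, we find that (R2) fails with probability at most $n_{\rm b}2^{-\lfloor(n_{\rm r}-1)/\ell\rfloor}$.

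Both failure probabilities tend to zero with $\epsilon$. The next two steps are deterministic arguments inside a regular block.

#### 5.4.4 The spectral radius stays below the target

Suppose that the epochs $k_1\le k<k_2$ are calm and satisfy $v_1\le V_k\le v_2+2$. We claim that

$$
V_{k_2}\le V_{k_1}+1-\epsilon(k_2-k_1). \tag{20}
$$

In a calm epoch, $\log a_i$ changes by $\epsilon(u_i(k)-\eta)$. Here $u_i(k)\in[0,1]$, and $u_i(k)=0$ unless neuron $i$ is quiet. This description includes the effect of the ceiling. Taylor's formula gives

$$
V_{k+1}-V_k\le\epsilon\sum_i\big[g_i(k)u_i(k)-\eta\,\partial_iV(M(k))\big]+O(\epsilon^2).
$$

The drift of $W$ is contained in the last term.

For $k\ge k_1+\ell$, (18) gives $u_i(k)\le q_i(k-\ell)$. We also have $g_i(k)=g_i(k-\ell)+O(\epsilon)$. Sum over $k$ and shift the index in the first term. The first $\ell$ epochs and the accumulated errors contribute $O(\epsilon)$, because $\epsilon n_{\rm b}=O(1)$. Hence

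$$
V_{k_2}-V_{k_1}\le\epsilon\sum_{k=k_1}^{k_2-1}\Big(\zeta_k+\sum_i\big[g_i(k)p_i(k)-\eta\,\partial_iV(M(k))\big]\Big)+O(\epsilon).
$$

By (16) and (19), $p_i(k)\sqrt{X_i}\le\sqrt2(\vartheta+1)+1=c$. Lemma 2 bounds the inner sum by $-1$. Together with (R1), this proves (20).

Now suppose that $V_{k_*}<v_2$ and that epochs $k_*,\dots,k'-1$ are calm. Then

$$
V_{k'}\le\max\{v_1+2,\ v_2+1-\epsilon(k'-k_*)\}. \tag{21}
$$

We prove this by induction on $k'$. The induction hypothesis gives $V_k\le v_2+2$ for $k_*\le k<k'$. If all these values are at least $v_1$, apply (20) with $k_1=k_*$. Otherwise, let $k_1-1$ be the last of these epochs with $V<v_1$. Then $V_{k_1}\le v_1+O(\epsilon)\le v_1+1$, and (20) gives $V_{k'}\le v_1+2$.

It remains to find a long calm run. An overload lowers a gain to at most $\beta=a_*e^{-H_0}$. The neuron is then quiet for the next $\lfloor H_0/\epsilon\rfloor$ epochs. Among the first $\lfloor H_0/\epsilon\rfloor$ epochs of the block, each neuron is therefore overloaded at most once. These epochs contain a calm run of length at least

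$$
\frac{v_2+1}{\epsilon}-1\ \ge\ n_{\rm r}+\Big\lceil\frac{v_2}{\epsilon}\Big\rceil+\ell.
$$

By (R2), one of the first $n_{\rm r}$ epochs of this run, say $k_*$, has $V_{k_*}<v_2$. By (21), $V_k\le v_1+2$ for $k\ge k_*+v_2/\epsilon$, for as long as the epochs remain calm.

They remain calm to the end of the block. If $k'$ were the first epoch after $k_*$ with an overload, we would have $k'-\ell\ge k_*+v_2/\epsilon$. Then $V_{k'-\ell}\le v_1+2$, which contradicts (F2).

After its first $\lfloor H_0/\epsilon\rfloor$ epochs, a regular block is thus calm and has finite $V$. In particular, $R_{\rm a}<R_{\rm t}$ there.

#### 5.4.5 The spectral radius is rarely too small

The spectral radius is uniformly continuous on bounded sets. Hence there is $\kappa>0$ such that, for every $W$ satisfying (7), the inequality $\rho(M)\le1-\delta$ forces $\min_ia_i<e^{-\kappa}$. We require $\epsilon(\ell+1)\le\min\{\kappa,1\}$.

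Consider $S=\sum_i\log a_i$ in the calm final part of a regular block. Suppose that $\rho(M(k))\le1-\delta$ and that $k+\ell$ is still in the block. By (F1), all neurons are quiet in epoch $k+\ell$. One of them has $a_i\le e^{-\kappa+\epsilon\ell}\le e^{-\epsilon}$, so the ceiling does not affect its update. Thus $S$ rises by at least $\epsilon(1-\eta)\ge\epsilon/2$ in that epoch.

In any other calm epoch, $S$ falls by at most $N\epsilon\eta$. Moreover, $N\log a_-\le S\le0$. The number of epochs in the final part with $\rho(M)\le1-\delta$ is therefore at most

$$
\ell+2N\eta\,n_{\rm b}+\frac{2N}{\epsilon}\log\frac1{a_-}.
$$

Add the first $\lfloor H_0/\epsilon\rfloor$ epochs. By the choice of $\eta$ and $H$, (8) fails in at most $\delta n_{\rm b}/2$ epochs of a regular block.

An irregular block has conditional probability at most $\delta/2$. Given the past, the expected fraction of epochs in a block that violate (8) is thus at most $\delta$. The strong law for bounded martingale differences, applied to consecutive blocks, proves Theorem 1. ∎

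### 5.5 Proof of Theorem 2

#### 5.5.1 A single round

Call a round *admissible* if the following conditions hold:

- $N\le K$ and $L\le K$;
- $\|M\|\le K$ in this round and in all earlier rounds;
- the entries with $|M_{ij}|\ge1/K$ connect the network strongly.

**Lemma 3.** *In an admissible round with $\sum_{n\ge0}\|M^n\|\le K$, no neuron bursts. In any admissible round, the following two statements hold with conditional probability at least $1-K2^{-K}$. At the end of the round, either all neurons are bursting or none is. If $\rho(M)\ge e^\delta$, all are bursting.*

*Proof.* Apply Lemma 1 with $\Lambda=R_{\rm t}K^{3/2}$. Since $B=O(K^{3/2})$ and $1/\gamma=O(K^3)$, we have $\|\mathbf d\|=O(K^{13/2}/T)$. We fix $c_0$ in (5) so that $\|\mathbf d\|\le1/(8K)$.

*Listening.* As long as no neuron is bursting,

$$
\mathbf h(k)=M\big(\mathbf h(k-1)+\boldsymbol\xi(k)\big)+\mathbf d(k), \tag{22}
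$$

with initial value zero. If $\sum_n\|M^n\|\le K$, then $\|\mathbf h(k)\|\le K(\sqrt N+1)\le\vartheta$, and no burst starts.

Suppose instead that $\rho(M)\ge e^\delta$. Choose a complex unit vector $\mathbf l$ with $\mathbf l^*M=\nu\,\mathbf l^*$ and $|\nu|=\rho(M)$. Split the listening phase into $K$ groups of $n=2K^2$ epochs. If no neuron is bursting during the group $k+1,\dots,k+n$, then (22) gives

$$
\nu^{-n}\,\mathbf l^*\mathbf h(k+n)=\Big[\mathbf l^*\mathbf h(k)+\sum_{j=1}^n\nu^{1-j}\,\mathbf l^*\boldsymbol\xi(k+j)\Big]+\sum_{j=1}^n\nu^{-j}\,\mathbf l^*\mathbf d(k+j).
$$

The last sum has modulus at most $1/(8K\delta)\le1/8$. The real or the imaginary part of $\mathbf l$ has norm at least $1/\sqrt2$. By (15), given the history before the group, the bracket has modulus greater than $1/4$ with probability at least $1/2$. In that case,

$$
\|\mathbf h(k+n)\|\ge e^{\delta n}/8\ge e^{4K}/8>2K^{5/2}\ge\sqrt N\,\vartheta,
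$$

so a burst starts. The probability that no burst starts in any of the $K$ groups is at most $2^{-K}$.

*Spreading.* If no neuron is bursting at the end of listening, all probes are zero. Then $\|\mathbf h\|\le1$, and no burst starts.

Otherwise, consider an epoch in which some but not all neurons are bursting. There are a bursting neuron $j$ and a non-bursting neuron $i$ with $|M_{ij}|\ge1/K$. The event $|h_i|\le\vartheta$ implies $|(M\mathbf m)_i|\le\vartheta+1$. Since $m_j=\Gamma\xi_j$, this has conditional probability at most $K(\vartheta+1)/\Gamma\le1/2$.

In each group of $K$ epochs, an incomplete set of bursting neurons therefore grows, except with probability $2^{-K}$. At most $N-1\le K-1$ groups are needed. Adding the failure probabilities of the two phases proves the lemma. ∎

#### 5.5.2 Constant parameters

Suppose that the conclusions of Lemma 3 have held in all rounds so far. Then $M=e^xU$ with $x=\log(R_{\rm a}/R_{\rm t})$. As long as $|x|\le\Delta$, condition (9) makes the next round admissible.

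That round changes $x$ by $\pm\delta$. It lowers $x$ if $x\ge\delta$. It raises $x$ if $x\le-\delta$, since then $\sum_n\|M^n\|\le K$ by (9). Thus $|x|$ never exceeds $\Delta$. It decreases by $\delta$ per round until it is at most $2\delta$, and it remains so afterwards. A union bound over $J$ rounds proves part (b). ∎

#### 5.5.3 The universal schedule

We first show that generic gains remove all degeneracies that matter here.

**Lemma 4.** *Let $W$ be strongly connected. For Lebesgue-almost every gain vector $\mathbf a$, the matrix $AW$ has a nonzero eigenvalue, and all its nonzero eigenvalues are simple.*

*Proof.* Consider

$$
P(\mathbf a,z)=\det(\mathbb 1-zAW)=\sum_{S\subseteq\{1,\dots,N\}}(-z)^{|S|}\det(W_S)\prod_{i\in S}a_i,
$$

where $W_S$ is the principal submatrix on $S$. A shortest directed cycle has no chords, so its vertex set has a nonzero principal minor. Hence $P$ has positive degree in $z$.

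The polynomial $P$ has degree at most one in each $a_i$. A repeated factor could therefore depend only on $z$. Such a factor must be constant, because $P(\mathbf 0,z)=1$. By Gauss's lemma, $P$ is square-free as a polynomial in $z$ over the field $\mathbb R(\mathbf a)$.

Its leading coefficient and its discriminant are thus nonzero polynomials in $\mathbf a$. Outside their zero sets, $P(\mathbf a,\cdot)$ has at least one root, and all its roots are simple. These roots are the reciprocals of the nonzero eigenvalues of $AW$. ∎

Let $A^{(0)}$ be the gain matrix after the initial random multiplication. The law of its diagonal has a density. Every later gain matrix has the form $A'A^{(0)}$, where $A'$ belongs to a fixed countable set of positive diagonal matrices. Almost surely, the conclusion of Lemma 4 holds for all these gain matrices simultaneously.

Up to round $j$, each gain has changed by a factor between $1/(ej)$ and $ej$. Hence $\|M\|=O(j)$, and the nonzero entries of $M$ have modulus at least a constant times $1/j$. Since $K_j=2j^2$, all sufficiently late rounds are admissible, whatever happened before.

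The series $\sum_jK_j2^{-K_j}$ converges. By the Borel–Cantelli lemma, the conclusions of Lemma 3 almost surely hold in all rounds from some random index on. From then on, all gains are scaled together. In round $j$ we thus have $M=e^{x_j}U$, where $U$ is a fixed random matrix with $\rho(U)=1$. Its eigenvalues of modulus one are simple, so $C_U=\sup_n\|U^n\|$ is finite.

If $x_j\le-1/j$, then $\sum_n\|M^n\|\le2jC_U$, which is at most $K_j$ for large $j$. By Lemma 3, we therefore have for all large $j$

$$
x_{j+1}=x_j\pm\frac1j,\qquad\text{with the step directed toward zero whenever }|x_j|\ge\frac1j.
$$

The harmonic series diverges, so $|x_j|\le3/j$ for some large $j$. This bound persists, because it implies $|x_{j+1}|\le2/j\le3/(j+1)$. Thus $x_j\to0$, and the gains converge to positive limits.

Round $j$ lasts $O(K_j^{11})=O(j^{22})$ time steps. At time $t$, the index of the current round is therefore at least a constant times $t^{1/23}$. Since $R_{\rm a}=R_{\rm t}e^{x_j}$, this proves part (a). ∎

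## References

Angluin, D. (1980). Local and global properties in networks of processors. *Proc. 12th ACM Symposium on Theory of Computing*, 82–93.

Ball, K. (1986). Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97, 465–473.

Bornholdt, S., and Rohlf, T. (2000). Topological evolution of dynamical networks: global criticality from local dynamics. *Phys. Rev. Lett.* 84, 6114–6117.

Daubechies, I., and DeVore, R. (2003). Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. *Ann. Math.* 158, 679–710.

Gros, C. (2021). A devil's advocate view on 'self-organized' brain criticality. arXiv:2104.09188.

Hennequin, G., Vogels, T. P., and Gerstner, W. (2014). Optimal control of transient dynamics in balanced networks supports generation of complex movements. *Neuron* 82, 1394–1406.

Jaeger, H. (2001). *The "echo state" approach to analysing and training recurrent neural networks.* GMD Report 148.

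Kempe, D., and McSherry, F. (2008). A decentralized algorithm for spectral analysis. *J. Comput. Syst. Sci.* 74, 70–83.

Levina, A., Herrmann, J. M., and Geisel, T. (2007). Dynamical synapses causing self-organized criticality in neural networks. *Nat. Phys.* 3, 857–860.

Ma, Z., Turrigiano, G. G., Wessel, R., and Hengen, K. B. (2019). Cortical circuit dynamics are homeostatically tuned to criticality in vivo. *Neuron* 104, 655–664.

Magnasco, M. O., Piro, O., and Cecchi, G. A. (2009). Self-tuned critical anti-Hebbian networks. *Phys. Rev. Lett.* 102, 258102.

McClain, K., Rawat, S., Morrell, M., Martiniani, S., Heeger, D. J., and Morone, F. (2026). A minimal mechanism to generate long timescales without fine tuning. arXiv:2608.21586.

Moreau, L., and Sontag, E. (2003). Balancing at the border of instability. *Phys. Rev. E* 68, 020901.

Oreshkin, B. N., Coates, M. J., and Rabbat, M. G. (2010). Optimization and analysis of distributed averaging with short node memory. *IEEE Trans. Signal Process.* 58, 2850–2865.

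Schubert, F., and Gros, C. (2021). Local homeostatic regulation of the spectral radius of echo-state networks. arXiv:2101.10665.

Sun, Z., Rantzer, A., Li, Z., and Robertsson, A. (2021). Distributed adaptive stabilization. arXiv:2105.14004.

Turrigiano, G. G., Leslie, K. R., Desai, N. S., Rutherford, L. C., and Nelson, S. B. (1998). Activity-dependent scaling of quantal amplitude in neocortical neurons. *Nature* 391, 892–896.

Vanbiervliet, J., Vandereycken, B., Michiels, W., Vandewalle, S., and Diehl, M. (2009). The smoothed spectral abscissa for robust stability optimization. *SIAM J. Optim.* 20, 156–171.

Vock, S., and Meisel, C. (2026). Adaptive self-organized criticality in deep neural networks. arXiv:2608.28431.

Yi, T.-M., Huang, Y., Simon, M. I., and Doyle, J. (2000). Robust perfect adaptation in bacterial chemotaxis through integral feedback control. *Proc. Natl. Acad. Sci. USA* 97, 4649–4653.
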